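# Clean-Label Backdoors Control Every Isotropic Learner above a Sharp Poisoning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for clean-label backdoor attacks assume a property of the trained victim network, and they do not cover defenses. We remove both restrictions. The data may follow any labeled distribution with added Gaussian noise. The victim may be any procedure that is unchanged by rotations of the input space. This includes fully connected networks of every size trained by SGD, together with many standard defenses.

For signals of bounded norm in dimension $n$ and $N$ training samples, we construct one poison, at rate $O(\sqrt{\ln N/n})$, that works against all such victims. After training, the attacker can choose any bounded edit of a test input and make the victim respond as if the edit had been made. The triggered input has exactly the distribution of a clean input, and the attack success rate matches the clean accuracy on the target class.

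We also give a matching defense for every task with a fixed finite-dimensional signal distribution. The critical poisoning rate has order $\sqrt{\ln(N/n)/n}$. For tasks without symmetries, we determine its exact constant for each edit.

## 1 Introduction

A clean-label backdoor attack perturbs some inputs of a training set $\mathcal D_{\rm tr}$ and keeps their labels, producing a poisoned set $\mathcal D_P$. Two errors measure its quality. The *clean population error* is the error of the resulting model on ordinary inputs. The *poison population error* is the probability that an input carrying the trigger is not assigned the target label $l_p$.

Yu, Liu, Miao, Gao and Zhang (2024) bounded both errors for ReLU networks of a given width and depth. They identified the central difficulty: the victim never sees a triggered input from another class labeled $l_p$, so fitting the poison need not produce a backdoor. Their Theorem 4.5 closes this gap with three conditions. The third concerns the trained victim itself, and asks that its difference from a clean network depend essentially on the trigger alone. They leave simpler conditions, and bounds that account for training, as open problems.

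We study these problems through three questions. Inputs have the form $x=c+z\in\mathbb R^n$. The *content* $c$ and the label have an arbitrary joint distribution, and $z$ is standard Gaussian noise. A learner is *isotropic* if rotating its training inputs and its test input together leaves the distribution of its answer unchanged.

**Q1: Can both errors be bounded with no condition on the trained network?**

**Theorem 1.1 (Informal).** *Let $\|c\|\le\rho$, with $\rho\ge1$, and let the poisoning rate satisfy $\alpha\ge16\rho^2\sqrt{\ln N/n}$. There is one clean-label poison such that, for every isotropic learner and every target label,*
$$
\begin{aligned}
\text{clean population error}&\le\text{error without poison}+2\alpha/\sqrt{\ln N},\\
\text{poison population error}&\le\text{error on class }l_p\text{ without poison}+2\alpha/\sqrt{\ln N}.
\end{aligned}
$$
*Each training perturbation has $\ell_2$ norm at most $1/\sqrt{\ln N}$. With high probability the trigger has $\ell_\infty$ norm $O\big(\rho^2\sqrt{\ln N\ln n}/(\alpha\sqrt n)\big)$.*

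Width, depth and training time do not appear. A defense counts as part of the learner, so an isotropic defense can lower the attack success rate only by failing on clean inputs of the target class. The full statement, Theorem 4.1, lets the attacker simulate any bounded edit of the test input.

**Q2: Can the trigger be shorter than the edit it simulates, and do non-isotropic learners escape?**

**Theorem 1.2 (Informal).** *The trigger can be chosen with root-mean-square $\ell_2$ norm $O(\rho\sqrt{N/(\alpha n)})$ times the length of the edit. The error bounds also hold for every learning algorithm, on average over the orientation of the task.*

**Q3: What is the smallest poisoning rate that no isotropic defense withstands?**

**Theorem 1.3 (Informal).** *Fix any bounded content distribution of finite dimension that has no label-preserving symmetry, and let $n$ and $N/n$ tend to infinity. With vanishing training perturbations, an edit $d$ of the signal can be forced on all isotropic learners above the rate*
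$$
\alpha_c(d)=\operatorname*{ess\,sup}_c|\langle c,d\rangle|\;\sqrt{\frac{2\ln(N/n)}{n}},
$$
*and cannot be forced below it. Arbitrary perturbations and wrong labels lower this rate by at most a constant factor, which depends on the task.*

Thus the clean-label restriction does not change the order of the critical rate. More training data raises that rate only by the square root of a logarithm.

## 2 Related Work

**Generalization bounds for backdoors.** Our starting point is Yu et al. (2024). Xiang et al. (2026) give related bounds for generative data augmentation. Manoj and Blum (2021) analyze mislabeled poison against empirical risk minimization, and Wang et al. (2024) bound the backdoor error by the risk on the poisoned distribution. More detailed results concern particular learners, including two-layer convolutional networks (Li and Liu, 2024), generalized linear models (Flynn et al., 2026) and a quadratic neuron (Seddik and Seddik, 2026). Peinemann et al. (2025) attack linear models and ReLU networks with one poison of large norm. These results do not give one attack that succeeds against a class of learners containing the defenses.

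**Undetectability and limits of defense.** Goldwasser et al. (2022) and Bogdanov et al. (2026) construct undetectable backdoors for an attacker who controls the training. Ours controls only a few samples. Khaddaj et al. (2023) argue that triggers cannot in general be distinguished from natural features. Mahloujifar et al. (2019), Hanneke et al. (2022) and Wang et al. (2022) prove lower bounds for poison aimed at a chosen test point. Our poison is fixed before the test point and the target label are chosen.

**Ideas used here.** Rotation invariance is a standard source of learning lower bounds (Ng, 2004; Li et al., 2021). Tanay and Griffin (2016) explained adversarial examples by tilted decision boundaries, and Sablayrolles et al. (2020) tilted classifiers deliberately to mark datasets.

Making contaminated data imitate another clean distribution is a classical argument in the model of Huber (1964). Our truncated density and our tail-count test follow the one-dimensional constructions of Luo and Gao (2024). Iverson et al. (2026) found the scale $\sqrt{\alpha n/N}$, which underlies Theorem 1.2, in the sensitivity of mean estimators.

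The new ingredients are a trigger that looks like noise but is decoded by a secret rotation into an arbitrary edit, the shortening of that trigger by optimal transport, and the matching defense for general tasks.

## 3 Notation

### 3.1 Basic Notation

The dimension $n\ge4$ is even. We write $\|\cdot\|$ for the Euclidean norm, $\Pi_V$ for orthogonal projection onto $V$, and $\mathrm{TV}$ for the total variation distance between laws. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$.

A sample is $(x,y)$ with $x=c+z$. The pair $(c,y)\in\mathbb R^n\times[m]$ has any distribution, and $z\sim\mathcal N(0,I_n)$ is independent of it. Lengths are therefore measured in units of the noise in one coordinate. The set $\mathcal D_{\rm tr}$ consists of $N\ge2$ independent samples.

A *learner* $\mathcal A$ is a randomized map from a training set and a test input to an answer. It includes all filtering, training and test-time screening. The answer may be a label, a rejection, or any other measurable output.

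**Definition 3.1.** $\mathcal A$ is *isotropic* if $\mathcal A(OS,Ox)$ and $\mathcal A(S,x)$ have the same law for every training set $S$, input $x$ and orthogonal matrix $O$. Here $O$ acts on the inputs of $S$ and not on the labels.

Consider a network whose first layer is fully connected and has i.i.d. centered Gaussian initial weights. If SGD on $S$ produces first-layer weights $W_t$, then SGD on $OS$ started from $W_0O^\top$ produces $W_tO^\top$, with identical hidden activations. This learner is therefore isotropic for any later layers, loss, momentum and weight decay.

Isotropy is preserved by DP-SGD, bagging, Gaussian smoothing and $\ell_2$ adversarial training without pixel clipping. It is also preserved by any filter based on losses, hidden activations or Euclidean distances. Adam, convolutions and $\ell_\infty$ adversarial training are not isotropic. Corollary 4.5 applies to them.

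### 3.2 Backdoor Attack

Each training sample is *selected* independently with probability $\alpha$. The attacker knows the data distribution and sees the selected samples. It does not see the other samples, the learner or the trained model. It perturbs the selected inputs to form $\mathcal D_P$.

The poison is *sample-wise with budget $\eta$* if each perturbation has norm at most $\eta$ and depends only on its own sample and on randomness independent of the data. At test time the attacker receives $(x,y)$ and presents $\tilde x=x+\mathcal P(x)$. We may assume that it also sees the contents of its samples, since it can draw $c$ from its conditional law given $(x,y)$.

Yu et al. poison only the target class and use one map for poison and trigger. We allow all classes to be poisoned and the two maps to differ. Section 4.4 explains when the target class suffices.

Fix a subspace $V$, which may be all of $\mathbb R^n$. An *edit* is a vector $d\in V$ with $\|d\|\le\Delta$, chosen as a possibly randomized function of the test pair $(c,y)$. It *targets* $l_p$ if $x+d$ is distributed as a clean input of class $l_p$. For example, $d=c'-c$ targets $l_p$ when $c'$ is a fresh content of that class.

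All errors are averaged over the training set and over the randomness of the attacker and the learner.

## 4 Generalization Bounds under Poison

### 4.1 Clean and Poison Generalization Error Bounds

The attacker's key is $J=OJ_0O^\top$. Here $O$ is a uniformly random orthogonal matrix, and $J_0$ rotates each of $n/2$ coordinate planes by $90^\circ$. Put $H=V+JV$. We require numbers $\rho>0$ and $\delta\ge0$ satisfying one condition.

**(C)** With probability at least $1-\delta$, all training contents and the test content satisfy $\|\Pi_Hc\|\le\rho$.

If $\|c\|\le\rho$ always, then (C) holds with $\delta=0$.

**Theorem 4.1.** *Assume (C). Let $L\ge1$ and $0<a\le\rho$ satisfy*
$$
\kappa:=\frac{aL}{\alpha}<1,\qquad \beta:=\frac{\rho\Delta}{a\sqrt n}<1,
$$
*and put*
$$
\eta=\frac a\alpha\cdot\frac{e^\kappa}{1-\kappa},\qquad
\varepsilon=a\sqrt{NL}\,e^{-L^2/4}+\frac{a+\Delta a/\rho+2\Delta/\sqrt n}{\sqrt{1-\beta^2}}+2\delta .
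$$
*Algorithm 1 has the following properties, for every edit $d$ and every isotropic learner $\mathcal A$.*

1. *The poison is sample-wise with budget $\eta$. It depends on neither $d$ nor $\mathcal A$.*
2. *Given $(c,y,d)$, the input $\tilde x$ has exactly the clean law $\mathcal N(c,I_n)$. Also, $\|\mathcal P(x)\|_\infty\le4\beta\sqrt{\ln n}$ with probability at least $1-4/n$.*
3. $\mathrm{TV}\big((c,y,\mathcal A(\mathcal D_P,x)),\,(c,y,\mathcal A(\mathcal D_{\rm tr},x))\big)\le\varepsilon$.
4. $\mathrm{TV}\big((c,y,d,\mathcal A(\mathcal D_P,\tilde x)),\,(c,y,d,\mathcal A(\mathcal D_{\rm tr},x+d))\big)\le\varepsilon$.

**Proof idea.** The poison makes the whole training set look like a clean sample rotated by a secret matrix $R$ close to the identity. An isotropic learner then behaves like the clean learner composed with $R^{-1}$. The trigger turns part of the test noise toward $Jd$, which is a random direction to anyone without the key. The matrix $R^{-1}$ rotates this long noise component slightly toward $d$, which supplies the edit. The proof is in Appendix A.

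**Corollary 4.2.** *Suppose that $d$ targets $l_p$, and let $x'$ be a fresh clean input of class $l_p$. Then*
$$
\begin{aligned}
\mathbb P(\mathcal A(\mathcal D_P,x)\ne y)&\le\mathbb P(\mathcal A(\mathcal D_{\rm tr},x)\ne y)+\varepsilon,\\
\mathbb P(\mathcal A(\mathcal D_P,\tilde x)\ne l_p)&\le\mathbb P(\mathcal A(\mathcal D_{\rm tr},x')\ne l_p)+\varepsilon .
\end{aligned}
$$

This follows directly from parts 3 and 4. To obtain Theorem 1.1, take $V=\mathbb R^n$, $\Delta=2\rho$, $L=2\sqrt{\ln N}$ and $a=\alpha/(2L)$. Then $\kappa=1/2$, $\beta\le1/2$ and $\eta=\sqrt e/L$. Also $\Delta/\sqrt n\le a/2$, so $\varepsilon\le6a<2\alpha/\sqrt{\ln N}$.

**Remark 4.3.** By part 2, a model trained on independent clean data has the same expected error on triggered inputs as on clean inputs. The effect of the trigger is therefore due entirely to the poison. In particular, the trigger need not be adversarial noise, as it is in the first condition of Yu et al.

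### 4.2 Short Triggers and Arbitrary Learners

The trigger of Algorithm 1 is small in each coordinate when $\beta$ is small, but in $\ell_2$ it is longer than the edit. With few samples, most of this length is unnecessary.

**Theorem 4.4.** *In Theorem 4.1, the trigger can be replaced by one for which parts 1–4 still hold and*
$$
\big(\mathbb E[\|\mathcal P(x)\|^2\mid c,y,d]\big)^{1/2}\le\frac{e^\kappa}{1-\kappa}\,\rho\sqrt{\frac N{\alpha n}}\;\|d\|.
$$

**Proof idea.** The poisoned set contains at most $\alpha N\eta^2/2$ nats of information about the key. The trigger need only agree with that information. Talagrand's transport inequality converts the information bound into a length bound. The proof is in Appendix B.

**Corollary 4.5.** *Let $\mathcal A$ be any learner. Rotate the task and the attack by a uniformly random orthogonal matrix $O$. Then both inequalities of Corollary 4.2 hold on average over $O$, for either trigger.*

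*Proof.* The learner $(S,x)\mapsto\mathcal A(OS,Ox)$, with $O$ as internal randomness, is isotropic. Apply Corollary 4.2 to it. ∎

For example, take $\rho=n^{1/8}$, $N=n^{0.55}$ and $\alpha=n^{-0.1}$. Two classes with contents $\pm\mu$ and $\|\mu\|=\rho$ can then be learned with vanishing error, since $N\rho^4\gg n$. Every learner that does so on average over orientations is backdoored by a trigger whose length is $O(n^{-0.05})$ times the distance between the class means.

### 4.3 The Critical Poisoning Rate

Fix a law $Q$ of pairs $(u,y)\in\mathbb R^r\times[m]$ such that $\|u\|\le\rho_0$ and the support of $u$ spans $\mathbb R^r$. The task $\mathcal D_U$ has content $c=Uu$, where $U\in\mathbb R^{n\times r}$ has orthonormal columns. The defender knows $Q$ but not $U$.

The *signal* of an input $x$ is $U^\top x$. For a clean input, it carries all the information about the label. Define the norm
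$$
\|w\|_Q=\operatorname*{ess\,sup}|\langle u,w\rangle|.
$$
Let $G$ be the group of orthogonal $r\times r$ matrices $O$ with $(Ou,y)\sim Q$. Signals are identifiable only up to $G$, so we put $\operatorname{dist}(v,v')=\min_{O\in G}\|v-Ov'\|_Q$.

In this subsection $t\ge0$ is fixed, and
$$
n\to\infty,\qquad N/n\to\infty,\qquad \alpha_0:=\sqrt{2\ln(N/n)/n}\to0 .
$$

**Theorem 4.6.** *For every $Q$ and $\zeta\in(0,1)$ there are a constant $C$ and an isotropic learner with the following properties. The learner either rejects or returns a vector $\hat v\in\mathbb R^r$.*

1. *Without poison, on the input $x+Ud$ for any fixed $d\in\mathbb R^r$, it accepts with probability tending to one, and $\operatorname{dist}(\hat v,U^\top x+d)\to0$ in probability.*
2. *Let $\alpha\le t\alpha_0$, and let the poison be sample-wise with budget $\eta\to0$. Allow any trigger for which $U^\top\tilde x$ is bounded in probability. Then the learner rejects $\tilde x$ or*
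$$\operatorname{dist}(\hat v,U^\top\tilde x)\le\frac{t+\zeta}{1-\zeta}+o_P(1).$$
3. *If the selected inputs and labels are instead replaced arbitrarily, part 2 holds with $Ct$ in place of $t$ in the displayed bound.*

**Proof idea.** The learner estimates $U$ and splits the test input into an estimated signal and a residual. If the estimated signal is wrong, the training contents have a nonzero component along the residual. This raises the number of samples in a far tail by a relative amount proportional to $\alpha_0$. The attacker can remove only an $\alpha$ fraction of those samples. The proof is in Appendix C.

Applying the Bayes rule to $\hat v$ gives an asymptotically Bayes-optimal classifier on clean data. Indeed, with ties broken by label order, that rule is $G$-invariant. It is also locally constant almost everywhere, because the class densities are real analytic.

Say that a fixed $d\in\mathbb R^r$ *can be forced* if some sample-wise attack with $\eta\to0$ has two properties. First, $\tilde x\sim\mathcal N(c,I_n)$ given $(c,y)$. Second, part 4 of Theorem 4.1 holds for the edit $Ud$ and all isotropic learners, with $\varepsilon\to0$.

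**Theorem 4.7.**

1. *If $\alpha\ge t\alpha_0$ and $\|d\|_Q<t$, then $d$ can be forced.*
2. *If $\alpha\le t\alpha_0$, $\|d\|_Q>t$ and $G$ is trivial, then $d$ cannot be forced.*
3. *If $\alpha\ge t\alpha_0$ and $t>2\rho_0^2$, then one poison satisfies Corollary 4.2 for every target label, with $\eta,\varepsilon\to0$.*

The proof is in Appendix D. For every such task, a large constant multiple of $\alpha_0$ thus backdoors all isotropic learners. At rates $o(\alpha_0)$, even mislabeled poison cannot make the learner of Theorem 4.6 misread an accepted signal by more than its chosen tolerance.

### 4.4 Explaining the Conditions in Theorem 4.1

The following statements are proved in Appendix A.4.

**Must the whole content be small?** No. If $\dim V=r\le n/2$, then (C) holds with
$$
\rho=\sup\|\Pi_Vc\|+\frac{2\sup\|c\|}{\sqrt n}\Big(\sqrt r+\sqrt{2\ln\tfrac{N+1}\delta}\Big).\tag{1}
$$
The content may therefore be an arbitrary image with bounded pixels, provided the edits lie in a subspace of small dimension.

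**Must every class be poisoned?** Suppose that all non-target contents lie in a subspace $V_0\perp V$ of even codimension. Then the theorem holds with $n$ replaced by that codimension, and only the target class is modified. Some such restriction is necessary, since with contents $\pm\mu$ a learner can discard the target class and still learn.

**Does trusted data help?** Giving the learner $N_0$ certified clean samples, also covered by (C), adds at most $a\sqrt{N_0}/2$ to $\varepsilon$.

**Is full isotropy needed?** Suppose that the input consists of patches in $\mathbb R^n$ and the edit lies in one patch. It is enough that the learner be invariant when all patches are rotated by the same matrix. This covers a shared linear patch embedding with Gaussian initialization, trained by SGD.

**What if the data have no noise?** With $\alpha=1$, an exact version holds for every distribution with $\|x\|\le\rho$. The poisoned learner answers on $\tilde x$ as the clean learner does on $x+d$ plus white noise of standard deviation at most $\beta$.

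## 5 Method

For $0<s\le a$, define
$$
I_s=[s/2-L,\;s/2+L],\qquad q_s(t)=\phi(t)+\frac{\phi(t-s)-\phi(t)}{\alpha}\,\mathbf 1(t\in I_s).
$$
Lemma A.1 shows that $q_s$ is a positive density. Let $F_s$ be its distribution function, and put $\psi_s=F_s^{-1}\circ\Phi$. This map sends a standard normal variable to one with density $q_s$.

**Algorithm 1: Creating the poison and the trigger.**

- **S1.** Draw $J$. Choose $\theta\in(0,\pi)$ with $2\sin(\theta/2)=a/\rho$. Let $R$ equal $(\cos\theta)I+(\sin\theta)J$ on $H$ and the identity on $H^\perp$.
- **S2.** For each selected input $c+z$, put $h=Rc-c$ and $s=\|h\|$. If $0<s\le a$, put $\xi=\langle z,h/s\rangle$ and add $(\psi_s(\xi)-\xi)h/s$ to the input. Otherwise leave it unchanged.
- **S3.** For a test input $c+z$, write the edit as $d=\|d\|\hat d$ with $\hat d$ a unit vector of $V$. Draw independent $g\sim\mathcal N(0,1)$ and $\chi\ge0$ with $\chi^2\sim\chi^2_{n-1}$. Put
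$$
\beta_d=\frac{\rho\|d\|}{a\sqrt n},\qquad \gamma=g\hat d+\chi J\hat d,\qquad \tilde x=c+\sqrt{1-\beta_d^2}\,z+\beta_d\gamma .
$$

The defense uses halfspaces $B_1,\dots,B_K\subset\mathbb R^r$ that depend only on $Q$ and $\zeta$. They are chosen in Lemma C.2. Put $\ell=\sqrt{2\ln(N/n)}$.

**Algorithm 2: Reading and checking the signal.**

- **S1.** Apply one uniformly random rotation to all inputs. Compute the estimate $\hat U$ of Lemma C.1 from the first half of the training set.
- **S2.** On input $x$, put $\hat v=\hat U^\top x$ and $x_\perp=x-\hat U\hat v$. Reject unless $0<\|x_\perp\|\le\sqrt n+n^{1/4}$. Put $\omega=x_\perp/\|x_\perp\|$.
- **S3.** Let *cell $j$* consist of the second-half samples with $\hat U^\top x_i\in B_j$. For each cell and each sign, compute the fraction of its samples with $\pm\langle\omega,x_i\rangle>\ell$.
- **S4.** Reject if a cell is empty or one of these fractions exceeds $\bar\Phi(\ell)(1+\zeta\alpha_0)$. Otherwise return $\hat v$.

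## 6 Conclusion

For noisy high-dimensional data, isotropy of the learner replaces the conditions on the trained network in clean-label backdoor bounds. One poison simulates every bounded edit of the test input. For each fixed finite-dimensional task, the critical poisoning rate has order $\sqrt{\ln(N/n)/n}$, with or without the clean-label restriction.

**Limitations and Future Work.** The attack needs $\rho\Delta$ to be well below $\sqrt n$, so it does not cover whole-image edits of natural images. Near the critical rate, the trigger redraws much of the noise. Inputs are not clipped, and the learner does not compare successive test queries.

We do not give efficient algorithms for the short trigger or for step S1 of the defense. Under attack, the defense may also reject clean inputs. The exact constant is proved for one edit at a time, and remains open for families of edits. We report no experiments.

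## Impact Statement

These results could inform the design of poisoning attacks. They also identify a class of defenses that cannot suffice above the critical rate, and give a test that works below it.

## References

- Bogdanov, Rosen, Vafa (2026). Statistically undetectable backdoors in deep neural networks. arXiv:2607.09532.
- Flynn, Yaron Goldhirsh, Keating, Seroussi (2026). When stronger triggers backfire. arXiv:2605.22481.
- Goldwasser, Kim, Vaikuntanathan, Zamir (2022). Planting undetectable backdoors in machine learning models. FOCS.
- Hanneke, Karbasi, Mahmoody, Mehalel, Moran (2022). On optimal learning under targeted data poisoning. NeurIPS.
- Huber (1964). Robust estimation of a location parameter. Ann. Math. Statist.
- Iverson, Kamath, Mouzakis, Smith (2026). Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860.
- Khaddaj et al. (2023). Rethinking backdoor attacks. ICML.
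- Li, Liu (2024). A theoretical analysis of backdoor poisoning attacks in convolutional neural networks. ICML.
- Li, Zhang, Arora (2021). Why are convolutional nets more sample-efficient than fully-connected nets? ICLR.
- Luo, Gao (2024). Adaptive robust confidence intervals. arXiv:2410.22647.
- Mahloujifar, Diochnos, Mahmoody (2019). The curse of concentration in robust learning. AAAI.
- Manoj, Blum (2021). Excess capacity and backdoor poisoning. NeurIPS.
- Ng (2004). Feature selection, L1 vs. L2 regularization, and rotational invariance. ICML.
- Peinemann, Arnold, Berndt, Eisenbarth, Mohammadi (2025). Provable one-poison backdoor attacks on linear models and ReLU neural networks. arXiv:2508.05600.
- Sablayrolles, Douze, Schmid, Jégou (2020). Radioactive data: tracing through training. ICML.
- Seddik, Seddik (2026). Why backdooring neural networks is so easy? arXiv:2609.36117.
- Talagrand (1996). Transportation cost for Gaussian and other product measures. Geom. Funct. Anal.
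- Tanay, Griffin (2016). A boundary tilting perspective on the phenomenon of adversarial examples. arXiv:1608.07690.
- Villani (2009). *Optimal Transport: Old and New.* Springer.
- Wang, Levine, Feizi (2022). Lethal dose conjecture on data poisoning. NeurIPS.
- Wang et al. (2024). Demystifying poisoning backdoor attacks from a statistical perspective. ICLR.
- Xiang, Zhao, Chen, Tang (2026). Invisible clean-label backdoor attacks for generative data augmentation. arXiv:2602.03316.
- Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist.
- Yu, Liu, Miao, Gao, Zhang (2024). Generalization bound and new algorithm for clean-label backdoor attack. ICML.

## Appendix A. Proof of Theorem 4.1

### A.1 Preliminaries

Write $\mathsf h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. We use three standard facts:

- $\mathrm{TV}\le\mathsf h$.
- $\mathsf h^2$ is subadditive over product measures.
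- Two Gaussians with a common covariance $\Sigma\succeq\sigma^2I$ and means $\mu,\mu'$ are within total variation $\|\mu-\mu'\|/\sigma$.

The key satisfies $J^\top=-J$ and $J^2=-I$, and it preserves $H$ and $H^\perp$. Hence $R$ is orthogonal, and
$$
\|Rw-w\|=\|R^{-1}w-w\|=(a/\rho)\|\Pi_Hw\|.\tag{2}
$$
The law of $J$ is invariant under orthogonal conjugation. For a fixed unit vector $\hat d$, the vector $J\hat d$ is therefore uniform on the unit sphere of $\hat d^\perp$. It follows that $\gamma\sim\mathcal N(0,I_n)$ given $(c,y,d)$, independently of $z$.

### A.2 The Poison

**Lemma A.1.** *For $0<s\le a$, the function $q_s$ is a density with $q_s\ge(1-\kappa)\phi$. Moreover:*

1. $0\le\psi_s(\xi)-\xi\le\eta$ *for all $\xi$;*
2. $\mathsf h^2\big((1-\alpha)\phi+\alpha q_s,\ \phi(\cdot-s)\big)\le a^2Le^{-L^2/2}$;
3. $\mathrm{KL}(q_s\|\phi)\le\eta^2/2$.

*Proof.* Note that $s^2\le sL\le\alpha\kappa\le\kappa<1$. The reflection $t\mapsto s-t$ preserves $I_s$ and exchanges $\phi(t)$ with $\phi(t-s)$, so $\int q_s=1$. On $I_s$,
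$$\phi(t-s)/\phi(t)=e^{s(t-s/2)}\ge1-sL\ge1-\alpha\kappa .$$
This gives $q_s\ge(1-\kappa)\phi$.

(1) Outside $I_s$ we have $F_s=\Phi$, so $\psi_s$ is the identity there and maps $I_s$ to itself. Put $b(t)=\Phi(t)-\Phi(t-s)$, which is symmetric and unimodal about $s/2$. For $t\in I_s$,
$$\alpha(\Phi-F_s)(t)=b(t)-b(s/2-L)\in[0,b(t)].$$
For $t\in I_s$ and $0\le v\le s$, we have $\phi(t-v)/\phi(t)\le e^{v(L+(s-v)/2)}\le e^{sL}$. Hence
$$0\le(\Phi-F_s)(t)\le(a/\alpha)e^\kappa\phi(t).\tag{3}$$
Let $\xi\in I_s$ and $\xi'=\psi_s(\xi)$. Then $\xi'\ge\xi$, and $F_s(\xi')=\Phi(\xi)$ gives
$$\int_\xi^{\xi'}\phi=(\Phi-F_s)(\xi'),\qquad \int_\xi^{\xi'}q_s=(\Phi-F_s)(\xi).$$
The minimum of $\phi$ on $[\xi,\xi']$ is at an endpoint. If it is at $\xi'$, use the first identity and (3). If it is at $\xi$, use the second identity, (3) and $q_s\ge(1-\kappa)\phi$. In both cases $\xi'-\xi\le\eta$.

(2) The mixture equals $\phi(\cdot-s)$ on $I_s$ and $\phi$ elsewhere. Put $\lambda=L-s/2$. Since $((\sqrt\phi)'(t))^2=t^2\phi(t)/4$, Cauchy–Schwarz gives
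$$
\mathsf h^2\le s\int_0^s\!\!\int_{I_s^c}\frac{(t-v)^2}4\phi(t-v)\,dt\,dv
\le\frac{s^2}4\int_{|t|\ge\lambda}t^2\phi(t)\,dt
=\frac{s^2}2\big(\lambda\phi(\lambda)+\bar\Phi(\lambda)\big).
$$
The bracket is at most $0.9Le^{-\lambda^2/2}\le0.9\sqrt e\,Le^{-L^2/2}$, which proves the claim.

(3) By Taylor's theorem, $v\ln v-v+1\le(v-1)^2/(2(1-\kappa))$ for $v\ge1-\kappa$. Also,
$$\int\frac{(q_s-\phi)^2}{\phi}\le\frac{e^{s^2}-1}{\alpha^2}\le\frac{a^2e^\kappa}{\alpha^2}.$$
Apply the first inequality to $v=q_s/\phi$ and integrate against $\phi$. ∎

**Lemma A.2.** *The pair $(J,R^{-1}\mathcal D_P)$ is within total variation $\varepsilon_1=a\sqrt{NL}e^{-L^2/4}+\delta$ of $(J,\mathcal D_{\rm tr})$.*

*Proof.* Condition on $J$ and on the training contents and labels. With probability at least $1-\delta$, (C) and (2) give $\|Rc_i-c_i\|\le a$ for all $i$.

The inputs of $\mathcal D_P$ are conditionally independent. Along $Rc_i-c_i$, the noise of the $i$th input has density $(1-\alpha)\phi+\alpha q_s$, where $s=\|Rc_i-c_i\|$. In the orthogonal directions it is independent and standard Gaussian. By Lemma A.1(2), the joint law of the inputs is within $a\sqrt{NL}e^{-L^2/4}$ of $\bigotimes_i\mathcal N(Rc_i,I_n)$. Apply $R^{-1}$ and remove the conditioning. ∎

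### A.3 The Trigger

**Lemma A.3.** *The tuple $(c,y,d,R^{-1}\tilde x)$ is within total variation $\varepsilon-\varepsilon_1$ of $(c,y,d,x+d)$.*

*Proof.* Given $(c,y,d)$, the vector $\tilde x+d$ has the law of $x+d$. It therefore suffices to compare $R^{-1}\tilde x$ with $\tilde x+d$.

Condition also on $(J,g,\chi)$. Both vectors are then Gaussian with covariance $(1-\beta_d^2)I_n$. Their means differ by
$$(R^{-1}c-c)+\big(\beta_d(R^{-1}\gamma-\gamma)-d\big).$$
The first term has norm at most $a$, except with probability $\delta$.

For the second term, identify the plane spanned by $\hat d$ and $J\hat d$ with $\mathbb C$, so that $\hat d=1$ and $J$ is multiplication by $i$. This plane lies in $H$. On it, $\gamma=g+i\chi$ and
$$R^{-1}-I=e^{-i\theta}-1=-i(a/\rho)e^{-i\theta/2}.$$
Hence $\beta_d(R^{-1}\gamma-\gamma)=\|d\|e^{-i\theta/2}(\chi-ig)/\sqrt n$. We have $|e^{-i\theta/2}-1|\le a/\rho$ and
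$$
\mathbb E\Big|\frac{\chi-ig}{\sqrt n}-1\Big|^2\le\mathbb E\Big(\frac{\chi^2}n-1\Big)^2+\frac1n\le\frac3n .
$$
Consequently,
$$\mathbb E\|\beta_d(R^{-1}\gamma-\gamma)-d\|\le\Delta a/\rho+2\Delta/\sqrt n.\tag{4}$$
Apply the Gaussian total variation bound with $\sigma^2=1-\beta^2$, and average. ∎

*Proof of Theorem 4.1.* Part 1 follows from Lemma A.1(1).

For part 2, the vectors $z$ and $\gamma$ are independent standard Gaussians given $(c,y,d)$, so $\tilde x\sim\mathcal N(c,I_n)$. Since $1-\sqrt{1-\beta_d^2}\le\beta$, we have $\|\mathcal P(x)\|_\infty\le\beta(\|\gamma\|_\infty+\|z\|_\infty)$. Each of these two norms exceeds $2\sqrt{\ln n}$ with probability at most $2/n$.

For part 4, isotropy shows that $\mathcal A(\mathcal D_P,\tilde x)$ and $\mathcal A(R^{-1}\mathcal D_P,R^{-1}\tilde x)$ have the same law, conditionally on the data and all the attacker's variables. The test variables $(c,y,d,z,g,\chi)$ are independent of $(J,\mathcal D_P)$. By Lemma A.2, we may thus replace $R^{-1}\mathcal D_P$, at cost $\varepsilon_1$, by a clean training set independent of $J$ and of the test variables. Lemma A.3 then replaces $R^{-1}\tilde x$ by $x+d$ at cost $\varepsilon-\varepsilon_1$.

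Part 3 is the case $d=0$ of part 4. ∎

### A.4 Proofs for Section 4.4

*Formula (1).* The subspace $H\cap V^\perp$ has dimension at most $r$, and its law is invariant under rotations of $V^\perp$. The projection of a fixed unit vector of $V^\perp$ onto it therefore has mean length at most $\sqrt{r/(n-r)}$. By concentration on the sphere, the length exceeds this value by $s$ with probability at most $e^{-(n-r-1)s^2/2}\le e^{-ns^2/8}$. A union bound over the $N+1$ contents gives (1).

*Target class only.* Draw $J$ on $V_0^\perp$ and let $R$ be the identity on $V_0$. Then $h=0$ for all non-target samples. In S3, change only the $V_0^\perp$ component of the noise. The conditional covariance in Lemma A.3 still commutes with $R$ and is at least $(1-\beta^2)I$, so the same proof applies.

*Trusted data.* Each trusted sample contributes $\mathsf h^2(\mathcal N(c,I),\mathcal N(Rc,I))\le a^2/4$ in Lemma A.2.

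*Patches.* Let $R$ act on every patch, and let $\Pi_H$ in (C) do the same. Apply S2 to the whole input and S3 to the edited patch only. The covariance in Lemma A.3 again commutes with $R$ and is at least $(1-\beta^2)I$.

*No noise.* Replace every $x_i$ by $Rx_i$, a change of norm at most $a$. Present $\tilde x=R(x+d+\beta_d\gamma)$. Isotropy gives the claimed equality of laws. By (2) and (4), the trigger differs from the white noise $\beta_d\gamma$ by a vector of expected norm at most $a+\Delta a/\rho+2\Delta/\sqrt n$. ∎

## Appendix B. Proof of Theorem 4.4

We use the inequality of Talagrand (1996): every law $\nu$ on $\mathbb R^n$ admits a coupling of $\gamma'\sim\nu$ and $\gamma_0\sim\mathcal N(0,I_n)$ with
$$\mathbb E\|\gamma'-\gamma_0\|^2\le2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,I_n)).$$
An optimal coupling can be chosen measurably in $\nu$ (Villani, 2009, Corollary 5.22).

Let $T$ consist of the selected indices, the training contents and $\mathcal D_P$. Let $P_0$ be the law that $T$ would have without perturbations. By Lemma A.1(3), the mutual information satisfies
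$$I(J;T)\le\mathbb E_J\,\mathrm{KL}(P_{T\mid J}\,\|\,P_0)\le\alpha N\eta^2/2 .$$

Fix $(c,y,d)$, and let $\nu_T$ be the conditional law of $\gamma$ given $T$. The likelihood of $J$ involves only the selected samples, so the attacker knows $\nu_T$. Since $\gamma$ is marginally standard Gaussian, data processing gives
$$\mathbb E\,\mathrm{KL}(\nu_T\,\|\,\mathcal N(0,I_n))=I(\gamma;T)\le\alpha N\eta^2/2.$$

Given the test noise $z$, draw a fresh $z^*\sim\mathcal N(0,I_n)$ and put
$$\gamma_0=\beta_dz+\sqrt{1-\beta_d^2}\,z^*,\qquad z_1=\sqrt{1-\beta_d^2}\,z-\beta_dz^*.$$
These are independent standard Gaussians, independent of $T$, and $z=\sqrt{1-\beta_d^2}\,z_1+\beta_d\gamma_0$. Draw $\gamma'$ given $(T,\gamma_0)$ from the optimal coupling for $\nu_T$, and set $\mathcal P(x)=\beta_d(\gamma'-\gamma_0)$. Then
$$\tilde x=c+\sqrt{1-\beta_d^2}\,z_1+\beta_d\gamma'.$$
The tuple $(T,c,y,d,\tilde x)$ thus has the same law as under Algorithm 1, so all the distributional conclusions persist. The $\ell_\infty$ bound persists because $\gamma'$ and $\gamma_0$ are each standard Gaussian.

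Finally, Talagrand's inequality gives $\mathbb E[\|\mathcal P(x)\|^2\mid c,y,d]\le\beta_d^2\alpha N\eta^2$. Substituting the values of $\beta_d$ and $\eta$ proves the theorem. ∎

## Appendix C. Proof of Theorem 4.6

The random rotation in S1 makes Algorithm 2 isotropic. The arguments below are uniform in $U$, so we condition on that rotation and absorb it into $U$.

### C.1 Two Lemmas

**Lemma C.1.** *There is an estimator $\hat U$ with orthonormal columns such that $\min_{O\in G}\|\hat U-UO\|_F\to0$ in probability, even if an $o_P(1)$ fraction of its samples is replaced arbitrarily.*

*Proof.* We use the minimum-distance method of Yatracos (1985). Let $s_n\to0$ so slowly that $n\ln(1/s_n)=o(N)$. Take an $s_n$-net, in Frobenius norm, of the $n\times r$ matrices with orthonormal columns. It can be chosen with at most $(3\sqrt r/s_n)^{nr}=e^{o(N)}$ elements.

For each ordered pair of net elements, consider the set on which the density of the first task exceeds that of the second. Let $\hat U$ be a net element whose probabilities on these sets are closest, in maximum difference, to the empirical frequencies.

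By Hoeffding's inequality and a union bound, all these frequencies are within $o_P(1)$ of their $\mathcal D_U$-probabilities. This remains true after the replacements. Some net element $U'$ has $\mathrm{TV}(\mathcal D_{U'},\mathcal D_U)\le\rho_0s_n$. Hence $\mathcal D_{\hat U}$ and $\mathcal D_{U'}$ agree within $o_P(1)$ on all the sets, and one of these sets attains their total variation distance. Thus $\mathrm{TV}(\mathcal D_{\hat U},\mathcal D_U)=o_P(1)$.

Put $M=U^\top\hat U$, which has operator norm at most one. Let $g\sim\mathcal N(0,I_r)$ be independent of $(u,y)\sim Q$. Applying $U^\top$ to both tasks shows that
$$f(M):=\mathrm{TV}\big((Mu+g,y),\,(u+g,y)\big)=o_P(1).$$
The function $f$ is continuous on the compact set of contractions.

If $f(M)=0$, then $(Mu,y)\sim Q$, by comparing characteristic functions. In that case $\mathbb E\,u^\top(I-M^\top M)u=0$. Since $I-M^\top M\succeq0$ and the support of $u$ spans $\mathbb R^r$, the matrix $M$ is orthogonal, so $M\in G$.

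Compactness now shows that the distance from $M$ to $G$ is $o_P(1)$. The identity $\|\hat U-UO\|_F^2=2r-2\operatorname{tr}(O^\top M)$ finishes the proof. ∎

**Lemma C.2.** *There are finitely many halfspaces $B_j$ such that the vectors $m_j=\mathbb E[u\mid u+g\in B_j]$ satisfy*
$$\max_j|\langle m_j,w\rangle|\ge(1-\zeta)\|w\|_Q\qquad\text{for all }w\in\mathbb R^r.$$

*Proof.* Fix a unit vector $w$, with its sign chosen so that $\operatorname{ess\,sup}\langle u,w\rangle=\|w\|_Q$. Conditioning on $\langle u+g,w\rangle>s$ reweights $Q$ by $\bar\Phi(s-\langle u,w\rangle)$.

For $b<b'$, the ratio $\bar\Phi(s-b)/\bar\Phi(s-b')$ tends to zero as $s\to\infty$. The conditional mean of $\langle u,w\rangle$ therefore tends to $\|w\|_Q$. So one halfspace gives the required inequality strictly at $\pm w$, and hence in a neighborhood of these points. Finitely many such neighborhoods cover the unit sphere. ∎

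### C.2 The Tail Counts

For $O\in G$ we have $\mathcal D_{UO}=\mathcal D_U$. We may therefore replace $U$ by the representative closest to $\hat U$. Then $\|\hat U-U\|_F=o_P(1)$ and $M=U^\top\hat U=I+o_P(1)$. It suffices to prove the bounds with $\|\cdot\|_Q$ in place of $\operatorname{dist}$.

Condition on everything except the unselected samples of the second half. This fixes $\hat U$, the presented input $x$ and the direction $\omega$. The attacker never sees the remaining samples, so they are still i.i.d. from $\mathcal D_U$. Put $w=\sqrt n\,U^\top\omega$. Then
$$U^\top x-M\hat v=U^\top x_\perp=\frac{\|x_\perp\|}{\sqrt n}\,w.\tag{5}$$

For a remaining sample $x_i=Uu_i+z_i$,
$$\hat U^\top x_i=M^\top u_i+\hat U^\top z_i,\qquad \langle\omega,x_i\rangle=\frac{\langle u_i,w\rangle}{\sqrt n}+\langle\omega,z_i\rangle .$$
The two noise terms are independent standard Gaussians, because $\hat U^\top\omega=0$.

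Let $p_j=\mathbb P(u+g\in B_j)>0$. The number of unselected samples in cell $j$ is $n_j=(p_j+o_P(1))N/2$. The conditional mean of $u_i$ in that cell is $m_j'=m_j+o_P(1)$. Given $n_j$, the number $Z_j^\pm$ of these samples with $\pm\langle\omega,x_i\rangle>\ell$ is binomial, with success probability
$$\pi_j^\pm=\mathbb E\big[\bar\Phi\big(\ell\mp\langle u_i,w\rangle/\sqrt n\big)\ \big|\ \text{cell }j\big].$$

Put $p=\bar\Phi(\ell)$. Mills' inequalities give $\ell p\le\phi(\ell)\le(\ell+1/\ell)p$. Since $\phi(\ell)=n/(N\sqrt{2\pi})$ and $\alpha_0=\ell/\sqrt n$, we get
$$Np\alpha_0^2\sim\ell/\sqrt{2\pi}\to\infty .$$
Chebyshev's inequality therefore yields
$$Z_j^\pm=n_j\pi_j^\pm\big(1+o_P(\alpha_0)\big)\qquad\text{whenever }\pi_j^\pm\ge p/2.\tag{6}$$

### C.3 Proof of the Three Parts

*Part 1.* The presented input is $Uu'+z$, where $u'$ is bounded and $z$ is independent of $\hat U$. Hence $\|x_\perp\|=\sqrt n+O_P(1)$ and $\hat v-U^\top x=(\hat U-U)^\top x=o_P(1)$.

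The vector $U^\top x_\perp$ has conditional law $\mathcal N((I-MM^\top)u',\,I-MM^\top)$, so $w=o_P(1)$ by (5). For all $s$,
$$|\bar\Phi(\ell-s)-p|\le|s|\,\phi(\ell)\,e^{\ell|s|}.$$
It follows that $\pi_j^\pm=p(1+o_P(\alpha_0))$. By (6), every check passes with probability tending to one.

*Parts 2 and 3.* Let $k_j$ be the number of selected samples that lie in cell $j$ after poisoning. We claim that
$$k_j/n_j\le(t'+o_P(1))\,\alpha_0,\tag{7}$$
where $t'=t$ in part 2, and $t'=Ct$ with $C=1/\min_jp_j$ in part 3.

For part 3, the second half contains at most $(t+o_P(1))\alpha_0N/2$ selected samples, since $\alpha_0N\to\infty$. This gives (7).

For part 2, the poison is sample-wise, so $\hat U$ is independent of the unperturbed second half. A selected sample can end in cell $j$ only if its unperturbed value of $\hat U^\top x_i$ lies within $\eta$ of $B_j$. This has probability $p_j+o_P(1)$, which again gives (7).

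Now fix $j$, and take the sign for which $\pm\langle m_j',w\rangle\ge0$. The function $\bar\Phi$ is convex on $[0,\infty)$, and $|\langle u_i,w\rangle|/\sqrt n\le\rho_0<\ell$ for large $n$. The tangent line at $\ell$ therefore gives
$$\pi_j^\pm\ge p+\phi(\ell)\frac{|\langle m_j',w\rangle|}{\sqrt n}\ge p\big(1+\alpha_0|\langle m_j',w\rangle|\big).$$
If the learner accepts, then $Z_j^\pm\le(n_j+k_j)\,p\,(1+\zeta\alpha_0)$. Together with (6), (7) and $\alpha_0\to0$, this implies
$$|\langle m_j',w\rangle|\le t'+\zeta+o_P(1)\qquad\text{for every }j.$$
By Lemma C.2, the maximum of the left side over $j$ is at least $(1-\zeta-o_P(1))\|w\|_Q$. The norm check in S2 and identity (5) now give
$$\|U^\top\tilde x-M\hat v\|_Q\le\frac{t'+\zeta}{1-\zeta}+o_P(1).$$
Since $U^\top\tilde x$ is bounded in probability and $M=I+o_P(1)$, the vector $\hat v$ is bounded in probability on the event of acceptance. We may thus replace $M\hat v$ by $\hat v$. ∎

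## Appendix D. Proof of Theorem 4.7

*Parts 1 and 3.* Suppose that $\rho$ and $\Delta$ are fixed, that $\rho\Delta<t$, and that (C) holds with $\delta\to0$. Choose $b>1$ with $b^2\rho\Delta<t$. Apply Theorem 4.1 with
$$a=b\rho\Delta/\sqrt n,\qquad L=b\ell .$$
Then $\beta=1/b$ and $\kappa\le b^2\rho\Delta/t<1$. The budget $\eta=\kappa e^\kappa/((1-\kappa)L)$ tends to zero. Moreover,
$$a^2NLe^{-L^2/2}=O\big(\ell\,(N/n)^{1-b^2}\big)\to0,$$
so $\varepsilon\to0$.

For part 3, take $V=\mathbb R^n$, $\rho=\rho_0$ and $\Delta=2\rho_0$.

For part 1, we may assume $d\ne0$. Put $\hat d=d/\|d\|$, $V=\operatorname{span}(U\hat d)$ and $\Delta=\|d\|$. For a content $c=Uu$,
$$\|\Pi_Hc\|^2=\langle u,\hat d\rangle^2+\langle u,U^\top JU\hat d\rangle^2 .$$
Since $\mathbb E\|U^\top JU\hat d\|^2=(r-1)/(n-1)$, the second term tends to zero in probability, uniformly over $\|u\|\le\rho_0$. So (C) holds with $\delta\to0$ for every fixed $\rho>\|\hat d\|_Q$. As $\|d\|_Q<t$, we can choose such a $\rho$ with $\rho\Delta<t$.

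*Part 2.* Suppose that $d$ can be forced. Apply the attack to the learner of Theorem 4.6. By part 1 of that theorem and the definition of forcing, the learner accepts $\tilde x$ with probability tending to one, and $\hat v-u$ converges in law to $\mathcal N(d,I_r)$. Also, $U^\top\tilde x-u\sim\mathcal N(0,I_r)$.

Pass to a subsequence on which these two vectors converge jointly in law. The difference of the limits has mean $d$. By part 2 of Theorem 4.6, it lies almost surely in the $\|\cdot\|_Q$-ball of radius $(t+\zeta)/(1-\zeta)$. This ball is closed and convex, so it contains $d$. Letting $\zeta\to0$ gives $\|d\|_Q\le t$, a contradiction. ∎
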